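# Variation with respect to half-spaces of Boolean functions of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which Boolean functions of bounded degree over $\mathbb F_2$ have polynomial variation with respect to half-spaces. They are exactly the functions computed by decision trees of logarithmic depth whose nodes count the ones in a subset of the variables modulo $q$, where $q$ is the least power of two exceeding the degree. Such trees exist as soon as all communication matrices of the function have polynomial sign-rank. For quadratic functions we bound the variation in terms of cut-rank, with optimal exponents.

**Keywords.** Perceptron network, variation with respect to half-spaces, polynomial over $\mathbb F_2$, decision tree, communication matrix, sign-rank.

## 1 Introduction

Variation with respect to half-spaces controls the Jones–Barron estimate of the error of one-hidden-layer perceptron networks (Barron, 1993). Kůrková, Savický and Hlaváčková (1998) studied it for functions of $d$ Boolean variables. They found it to be polynomial for parities, for small decision trees and for symmetric bent functions. In contrast, they proved the lower bound $\Omega(2^{d/6})$ for inner product mod 2, using its Hadamard communication matrix.

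Their symmetric bent function and the inner product are both quadratic over $\mathbb F_2$. Up to an affine term, they differ only by a linear change of variables. This leads us to ask: *which polynomials of low degree have polynomial variation?* We show that, for every fixed degree, the examples above already contain all the mechanisms. Small variation always comes from a shallow decision tree querying symmetric functions of subsets of the variables. Large variation is always visible in a communication matrix.

Communication matrices have long supplied lower bounds for networks (Hajnal et al., 1987; Nisan, 1993; Forster, 2002; Kůrková, 2018). The closest converse results concern the spectral norm $A$, normalized to equal 1 on parities. For fixed degree $k\ge3$, Tsang et al. (2013) obtained parity decision trees of depth $O(\log^{k-2}A)$, and Zhang (2026) improved this to $O(4^k\log A)$. These theorems give no small trees for bent functions, whose spectral norm is maximal. We obtain logarithmic depth from a hypothesis that is weaker even than polynomial variation, at the price of a worse dependence on $k$.

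Section 2 bounds the depth of trees in terms of sign-rank. Section 3 characterizes polynomial variation (subsection 3.1) and gives tight exponents for quadratic functions (subsection 3.2). Section 4 is a discussion, and section 5 contains the proofs.

## 2 Communication matrices and counting trees

Let $E$ be a finite set, $P:\{0,1\}^E\to\mathbb F_2$ and $f=(-1)^P$. The *degree* of $f$ is that of $P$ as a multilinear polynomial over $\mathbb F_2$.

Each partition $E=X\cup Y$ defines a *communication matrix* $(f(x,y))$, with rows $x\in\{0,1\}^X$ and columns $y\in\{0,1\}^Y$. Its *sign-rank* is the least rank of a real matrix with nonzero entries and the same signs. Let $\sigma(f)$ be the largest sign-rank over all partitions, and put $c(P)=\log_2\sigma(f)$.

A *counting tree modulo $q$* is a $q$-ary decision tree with leaves labeled $\pm1$, in which each inner node branches on $\sum_{i\in A}x_i \bmod q$ for some $A\subseteq E$. Let $D_q(f)$ and $S_q(f)$ be the least depth and the least number of leaves of such a tree computing $f$. We always take $q=2^s$, so any linear form over $\mathbb Z_q$ can be evaluated by $s$ queries.

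We need only four properties of sign-rank.

**Lemma 2.1**

*(i) $c(P+P')\le c(P)+c(P')$.*

*(ii) Fixing variables, negating variables and adding dummy variables do not increase $c$.*

*(iii) Let $L:\mathbb Z_q^E\to\mathbb Z_q^u$ be linear. If on each fibre of $L$ the function $P$ agrees with some $P'$ satisfying $c(P')\le t$, then $c(P)\le t+2su$.*

*(iv) If $P(x,y)=x^TMy$, then $\operatorname{rank}_{\mathbb F_2}M\le2c(P)$.*

The following theorem is our main result.

**Theorem 2.2** *For every positive integer $k$ there is a constant $C_k$ with the following property. If $q$ is the least power of two exceeding $k$, then every $f$ of degree at most $k$ satisfies*
$$D_q(f)\le C_k\log_2(2\sigma(f)).$$

The bound is optimal up to the constant. Indeed, recording the two partial sums of each query divides any communication matrix into at most $q^{2D_q(f)}$ constant submatrices, so $\sigma(f)\le q^{2D_q(f)}$.

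Thus, for fixed degree and the worst partition, deterministic communication complexity is linear in the logarithm of sign-rank. For functions $g(x\oplus y)$, the worst partition separates $x$ from $y$. The log-rank bounds that follow from Tsang et al. (2013) and Zhang (2026) therefore hold, up to the dependence on $k$, with sign-rank in place of rank.

The proof lowers the degree one step at a time. There are two difficulties which do not arise for parity trees. Communication matrices control the highest-degree part of $P$ only on vectors with disjoint supports. Moreover, the inputs reaching a node need not form an affine subspace. Lemmas 5.1 and 5.2 deal with the first difficulty, and Lemma 5.3 with the second.

## 3 Variation of functions of bounded degree

Let $\mathcal H_d$ be the set of *perceptrons* $\operatorname{sgn}(v\cdot x+b)$ on $\{0,1\}^d$, where $v,b$ are real and $\operatorname{sgn}0=1$. The *variation* $V(f,\mathcal H_d)$ is the least $\sum|a_j|$ over representations $f=\sum a_jg_j$ with $g_j\in\mathcal H_d$.

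### 3.1 Characterization of polynomial variation

For $\theta\in\mathbb R^d$ put $\chi_\theta(x)=e^{\mathrm i\theta\cdot x}$. Let $\|F\|_*$ be the infimum of $\sum|a_j|$ over complex representations $F=\sum a_j\chi_{\theta_j}$, and put $\lambda_d=2+\ln((d+2)!)=O(d\log d)$. The upper bound in the next lemma follows Barron's (1993) argument.

**Lemma 3.1** *Every $F:\{0,1\}^d\to\mathbb R$ satisfies $\|F\|_*/\lambda_d\le V(F,\mathcal H_d)\le3d\,\|F\|_*$.*

Together with Theorem 2.2, this answers our question.

**Theorem 3.2** *Let $k$ and $q$ be as in Theorem 2.2, and let $f:\{0,1\}^d\to\{-1,1\}$ have degree at most $k$. Each of the following quantities is bounded by a polynomial in $d$ and any other one, the polynomial depending only on $k$:*

*(a) $V(f,\mathcal H_d)$;*

*(b) the least number of perceptrons whose sum has sign $f$;*

*(c) the least number of perceptrons with $v\in\{0,\dots,q-1\}^d$ whose span contains $f$;*

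*(d) $\sigma(f)$;*

*(e) $S_q(f)$;*

*(f) $2^{D_q(f)}$.*

*In particular, a sequence of such functions has polynomial variation if and only if $D_q(f)=O(\log d)$.*

So whenever the Jones–Barron estimate guarantees a good approximation of such a function by polynomially many units, polynomially many units with bounded integer input weights represent it exactly.

The modulus cannot be halved.

**Proposition 3.3** *Let $M\ge2$ be a power of two and $f(x)=(-1)^{\lfloor(x_1+\dots+x_d)/M\rfloor}$. Then $f$ has degree at most $M$ and variation at most $d+1$, while*
$$S_M(f)\ge\frac{\cos(\pi/2M)^{-d}}{2+\ln M}.$$

### 3.2 Tight exponents for quadratic functions

For a quadratic $P$, let $A$ be the symmetric matrix with zero diagonal formed by the coefficients of the monomials $x_ix_j$. The *maximum cut-rank* $\rho$ is the largest rank over $\mathbb F_2$ of a submatrix $A[X,Y]$ with $X\cap Y=\emptyset$. Let $\mu$ be the least rank of $A+\Delta$ over diagonal matrices $\Delta$.

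**Theorem 3.4** *For every quadratic $f$ we have $\mu\le2\rho$ and*
$$2^{\rho/2}/\lambda_d\le V(f,\mathcal H_d)\le3d\,2^{\mu/2}\le3d\,2^{\rho}.$$
*Both exponents of $\rho$ are optimal. Up to factors polynomial in $d$, inner product mod 2 has variation $2^{\rho/2}=2^{d/4}$, and the function given by $P=\sum_{j\le d/3}x_j(y_j+z_j)$ has variation $2^\rho=2^{d/3}$.*

For the inner product, the lower bound with exponent $1/4$ was known (Kůrková, 2018; compare Nisan, 1993). The inequality $\mu\le3\rho$ appears in Karam (2022). The spectra associated with the matrices $A+\Delta$ were studied by Riera and Parker (2006).

## 4 Discussion

Some restriction on the degree is necessary. Comparison of two $d/2$-bit numbers is a single perceptron, but its communication matrix has full rank, so $D_q=\Omega(d)$ for fixed $q$.

Our constant $C_k$ grows rapidly, and we do not know its true order. Theorem 2.2 uses all partitions of the variables, and we leave open its analogue for protocols under one fixed partition. Finally, Theorem 3.2 gives no lower bound on the number of perceptrons when input and output weights are both unrestricted.

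## 5 Proofs

Vectors indexed by a subset of $E$ are extended by zeros. The unit vectors are $e_i$, and $x^I=\prod_{i\in I}x_i$. A tuple of vectors is *disjoint* if their supports are pairwise disjoint. Until the end of the proof of Theorem 2.2, implicit constants depend only on $q$ and on the parameters $m,\kappa$ below.

**Proof of Lemma 2.1.**
For (i), multiply the realizing matrices entrywise. The operations in (ii) only delete, permute or repeat rows and columns.

For (iii), group the rows and the columns by their contributions to $L$. This gives at most $q^{2u}$ blocks, each of sign-rank at most $2^t$.

In (iv), the communication matrix has a Hadamard submatrix of order $2^{\operatorname{rank}M}$. A Hadamard matrix of order $N$ has sign-rank at least $\sqrt N$ (Forster, 2002). □

The next lemma extends the maximal-rank argument of Flanders (1962). Schur complements and multiplicities are used for matrices of multilinear forms by Moshkovitz and Zhu (preprint). Ranks of tensors on disjoint sets of coordinates were studied by Karam (2022).

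**Lemma 5.1** *Let $m\ge2$ and let $T$ be an $m$-linear form on $\mathbb F_2^E$. Suppose that for all pairwise disjoint $X_1,\dots,X_m\subseteq E$, fixing all but two arguments of $T$ on $\mathbb F_2^{X_1}\times\dots\times\mathbb F_2^{X_m}$ always leaves a bilinear form of rank at most $r$. Then $T$ vanishes on all disjoint tuples from some subspace of codimension $O(r)$.*

**Proof.**
*Extension of the field.* Let $\mathbb K=\mathbb F_2(t)$. For pairwise disjoint $X=(X_1,\dots,X_m)$ and $a\in\prod_h\mathbb K^{X_h}$, let $M_{jl}(a)$ be the $X_j\times X_l$ matrix obtained by putting $a_h$ in each position $h\ne j,l$. Let $r_{jl}(X)$ be its largest rank as $a$ varies.

Suppose a matrix of linear forms over $\mathbb K$ has rank at most $r'$ at all $0/1$ points. A nonzero minor of order $R$ has degree $R$ and vanishes with multiplicity at least $R-r'$ at each of these points. The average multiplicity of a nonzero polynomial of degree $R$ on a grid $S^n$ is at most $R/|S|$ (Dvir et al., 2013). Hence $R\le2r'$. Applying this to one position after another gives $r_{jl}(X)\le2^{m-2}r$.

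*A small witness.* Choose $X$ maximizing $\sum r_{jl}(X)$. For each pair $j,l$, select a nonzero minor of order $r_{jl}(X)$ and one of its monomials. Retain only the coordinates which index the rows and columns of these minors or occur in these monomials. This gives sets $J_h\subseteq X_h$ of size $O(r)$. Since $\mathbb K$ is infinite, all selected minors are nonzero at some $a\in\prod\mathbb K^{J_h}$. By maximality, enlarging the sets $J_h$ to any pairwise disjoint sets leaves all the $r_{jl}$ unchanged.

Put $E'=E\setminus\bigcup J_h$. For $v\in\mathbb K^{E'}$, let $\Lambda_jv$ be the list of values of $T$ with $v$ in position $j$, with $e_i$ in position $l$ and with $a$ elsewhere, for all $l\ne j$ and $i\in J_l$. Thus $\Lambda_j$ is a matrix with $O(r)$ rows. We claim that
$$T(v_1,\dots,v_m)=0\quad\text{for all disjoint tuples with }v_j\in\ker\Lambda_j.\tag{1}$$

Work on the sets $X'_j=J_j\cup\operatorname{supp}v_j$. For a nonempty set $I$ of positions, $h\notin I$ and $z\in\mathbb K^{X'_h}$, we show that $T$ vanishes when it has $v_j$ in each position $j\in I$, has $z$ in position $h$, and has $a$ elsewhere. The case $|I|=m-1$ gives (1).

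For $|I|=1$ this holds because the columns of $M_{jh}(a)$ indexed by $J_h$ span all its columns. For the induction step, take distinct $j,l\in I$. In $M_{jl}(a)$, replace $a_n$ by $a_n+\varepsilon_nv_n$ for $n\in I\setminus\{j,l\}$, and replace $a_h$ by $a_h+\varepsilon_hz$, the $\varepsilon$'s being indeterminates. The resulting matrix $M$ has rank $r_{jl}$, and its selected submatrix $M[R,C]$ is invertible over $\mathbb K[[\varepsilon]]$. Therefore
$$v_j^TMv_l=\bigl(v_j^TM[\cdot,C]\bigr)\,M[R,C]^{-1}\,\bigl(M[R,\cdot]\,v_l\bigr).$$
By induction, both outer factors are divisible by $\varepsilon_h$. The left side has degree at most one in $\varepsilon_h$, so it is zero. Its coefficient at the product of all the $\varepsilon$'s is the value in question. This proves (1).

*Return to $\mathbb F_2$.* Let $\mathcal O\subset\mathbb K$ be the local ring of fractions regular at $t=0$. Any set of columns of $\Lambda_j$ generates a free $\mathcal O$-module of rank $O(r)$, and by Nakayama's lemma it contains a basis of that module. For $j=1,\dots,m$, let $B_j$ index such a basis for the columns of $\Lambda_j$ outside $B_1\cup\dots\cup B_{j-1}$. Put $E''=E'\setminus\bigcup B_j$.

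There are then $B_j\times E''$ matrices $N_j$ over $\mathcal O$ with $\Lambda_j(v+N_jv)=0$. By (1), every disjoint tuple from $\mathbb F_2^{E''}$ satisfies
$$T(v_1+N_1v_1,\dots,v_m+N_mv_m)=0.$$
Setting $t=0$ shows that the subspace $\{v\in\mathbb F_2^{E''}:N_j(0)v=0\text{ for all }j\}$ has the required property. □

The *digit degree* of a function $\mathbb Z_q^u\to\mathbb F_2$ is its degree as a polynomial in the binary digits of its arguments. By Lucas' theorem, $\binom ya\bmod2$ is the product of the digits of $y$ in the places where $a$ has ones. In particular, the $j$-th digit of $y$ is $\binom y{2^j}\bmod2$. This has two consequences.

- Each digit of an affine form over $\mathbb Z_q$ has digit degree at most $q/2$. Indeed, it is an elementary symmetric polynomial in the digits of the arguments and the constant 1, taken with repetitions.
- A function of digit degree at most $\kappa$ is the reduction of an integer-valued polynomial of degree at most $q\kappa$. Hence any $q\kappa+1$ successive finite differences annihilate it.

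We say that $P$ has *type* $(m,u,\kappa)$ if
$$P(x)=\sum_{|I|\le m}\varphi_I(Lx)\,x^I,\tag{2}$$
where $L:\mathbb Z_q^E\to\mathbb Z_q^u$ is linear and all $\varphi_I$ have digit degree at most $\kappa$.

The *polarization* of $p=\sum_{|I|=m}c_Ix^I$ is the symmetric $m$-linear form $T$ with $T(e_{i_1},\dots,e_{i_m})=c_{\{i_1,\dots,i_m\}}$ for distinct indices, and with value zero otherwise. On a disjoint tuple, $T(v_1,\dots,v_m)$ is the coefficient of $\varepsilon_1\cdots\varepsilon_m$ in the Boolean function $p(\sum\varepsilon_jv_j)$.

**Lemma 5.2** *Let $1\le m<q$, and let $U$ be the kernel of a linear map $\ell:\mathbb F_2^E\to\mathbb F_2^u$. Let $p$ be homogeneous of degree $m$, with polarization vanishing on all disjoint tuples from $U$. Then setting $O(u)$ suitable variables to zero gives $p$ the type $(m-1,u,m)$.*

**Proof.**
Let $y_1(x),\dots,y_u(x)$ be the integer linear forms with $0/1$ coefficients which reduce to $\ell$. Say that $p$ has property $\Pi_n$ if its polarization $T$ vanishes on every disjoint tuple with at least $n$ members in $U$. We are given $\Pi_m$, and $\Pi_0$ means $p=0$.

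Assume $\Pi_{n+1}$, and put $j=m-n\ge1$. Successively remove sets $B_0,\dots,B_j$ of coordinates, each indexing a basis of the columns of $\ell$ not yet removed. Let $E'$ be the remaining set, and let $\pi$ be a projection of $\mathbb F_2^u$ onto $\ell(\mathbb F_2^{E'})$. There are linear maps $\tau_b:\mathbb F_2^u\to\mathbb F_2^{B_b}$ with $\ell\tau_b=\pi$.

For a disjoint $n$-tuple $\delta$ from $U\cap\mathbb F_2^{E'}$ define
$$S_\delta(\eta_1,\dots,\eta_j)=T(\delta,\tau_1\eta_1,\dots,\tau_j\eta_j).$$
By $\Pi_{n+1}$, any of the last $j$ arguments can be replaced by a vector with the same image under $\ell$, provided it is disjoint from the other arguments. Using $B_0$ as a spare set, three such replacements interchange any two of the $\eta$'s. So $S_\delta$ is symmetric. Similarly, for every disjoint tuple $(\delta,v_1,\dots,v_j)$ in $\mathbb F_2^{E'}$,
$$T(\delta,v_1,\dots,v_j)=S_\delta(\ell v_1,\dots,\ell v_j).\tag{3}$$

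For $\alpha\in\mathbb N^u$ with $|\alpha|=j$, let $t_1\le\dots\le t_j$ list each index $t$ exactly $\alpha_t$ times. On $\{0,1\}^{E'}$ define
$$p_\alpha(x)=\sum_{I\subseteq E',\,|I|=n}T\bigl((e_i)_{i\in I},\tau_1e_{t_1},\dots,\tau_je_{t_j}\bigr)x^I,\qquad p^*(x)=\sum_\alpha p_\alpha(x)\prod_t\binom{y_t(x)}{\alpha_t}.$$
The function $p^*$ has degree at most $m$. It also has type $(n,u,m)$, with $L=y\bmod q$.

The $j$-fold finite difference of $\prod_t\binom{y_t}{\alpha_t}$ is symmetric and additive in each of the $j$ increments. Modulo 2 it is the $j$-linear form $b_\alpha$ which equals 1 on tuples of unit vectors with multiplicities $\alpha$, and 0 on all other tuples of unit vectors.

Evaluate the polarization of the degree-$m$ part of $p^*$ on a tuple as in (3). The result is a sum over the ways of assigning $n$ arguments to $p_\alpha$ and the images under $\ell$ of the other $j$ arguments to $b_\alpha$. Terms assigning a member of $\delta$ to $b_\alpha$ vanish. What remains is
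$$\sum_\alpha S_\delta(e_{t_1},\dots,e_{t_j})\,b_\alpha(\ell v_1,\dots,\ell v_j)=S_\delta(\ell v_1,\dots,\ell v_j).$$
By (3), the degree-$m$ part of $p+p^*$ on $\{0,1\}^{E'}$ has property $\Pi_n$.

After $m$ such steps, the restriction of $p$ is the sum of the functions $p^*$ and a polynomial of degree less than $m$. □

We would like to cancel the value $Lx$ by setting $O(u)$ reserved Boolean variables. The next lemma achieves the same effect by summing over a bounded number of settings. Its use of the augmentation ideal goes back to Olson (1969).

**Lemma 5.3** *Let $L:\mathbb Z_q^E\to\mathbb Z_q^u$ be linear and let $\kappa\ge0$. There are sets $B\subseteq J\subseteq E$ with $|J|=O(u)$, and a linear map $W:\mathbb Z_q^{E\setminus J}\to\mathbb Z_q^B$ with $L(x+Wx)=0$. There are also an odd $N=O(1)$ and maps $z_1,\dots,z_N:\mathbb Z_q^B\to\{0,1\}^J$, with components of digit degree $O(1)$, such that*

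*(a) $\sum_\nu\varphi(y+Lz_\nu(w))=\varphi(y+Lw)$ for all $y,w$ and all $\varphi$ of digit degree at most $\kappa$;*

*(b) $\sum_\nu z_\nu(w)\equiv w\pmod 2$;*

*(c) $z_\nu(0)=0$ for all $\nu$.*

*If some columns of $L$ change sign, one can keep $B$ and $J$ and change the signs of the corresponding rows and columns of $W$.*

**Proof.**
Put $n_0=q\kappa+1$. Successively remove $2^{n_0}-1$ sets of coordinates, each indexing a minimal generating subset of the columns of $L$ not yet removed. Each set has at most $su$ elements, and its columns generate all columns removed later or not at all. Let $J$ be the union of the sets and $B$ the last one. This provides $W$. Changes of sign do not affect these generating properties, which proves the final assertion.

In the group algebra $\mathbb F_2[\mathbb Z_q^u]$, let $\mathfrak m$ be the ideal spanned by the elements $1+[y]$. Consider any $2^n-1$ of our sets, the last of which is $B'$. By induction on $n$, we construct an odd number of maps $z_\nu$ on $\mathbb Z_q^{B'}$, with values supported in these sets, which satisfy (b), (c) and
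$$\sum_\nu[Lz_\nu(w)]\equiv[Lw]\pmod{\mathfrak m^n}.\tag{4}$$

Write $w=w^0+2w^1$, where $w^0$ consists of the lowest digits and $w^1$ of the remaining ones. For $n=1$ take the single point $w^0$.

To pass to $n+1$, divide the sets preceding $B'$ into two families of $2^n-1$ sets. In each family, express $Lw^1$ through the columns of its last set, with coefficients linear in $w^1$, and apply the induction hypothesis. Append the zero vector to each of the two lists obtained, and call the resulting lists $Z'$ and $Z''$. Both have even length.

The new list consists of $w^0$ and of all $w^0+z'+z''$ with $z'\in Z'$ and $z''\in Z''$. It has odd length and satisfies (b) and (c). The sums $\sum_{z'}[Lz']$ and $\sum_{z''}[Lz'']$ are congruent modulo $\mathfrak m^n$ to $1+[Lw^1]\in\mathfrak m$. So modulo $\mathfrak m^{n+1}$ the new sum is
$$[Lw^0]\bigl(1+(1+[Lw^1])^2\bigr)=[Lw^0][2Lw^1]=[Lw].$$
Lengths and digit degrees stay bounded during the $n_0$ steps.

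The algebra acts on functions by translations, and $\mathfrak m^{n_0}$ is spanned by $n_0$-fold differences. So (4) with $n=n_0$ gives (a). □

**Proof of Theorem 2.2.**
We prove the following by induction on $m<q$, for all $\kappa$ simultaneously: *if $r\ge1$ and $P$ has type $(m,u,\kappa)$ with $u\le r$ and $c(P)\le r$, then $P$ is computed by a counting tree of depth $O(r)$.* The theorem is the case $m=k$, $u=\kappa=0$.

For $m=0$, query $Lx$. Now let $m\ge1$, and let $P$ be given by (2).

*Step 1: making the highest coefficients constant.* Apply Lemma 5.3 to $L$, and put $E_1=E\setminus J$. Write inputs as $(x,z)$ with $x\in\{0,1\}^{E_1}$ and $z\in\{0,1\}^J$. Query $z$ and $Wx$.

At each resulting node reached by some input, negate the variables equal to 1 in one such input. This changes the signs of some columns of $L$ and shifts its value by a constant, so $P$ still has type $(m,u,O(1))$. By the final assertion of Lemma 5.3, applied from the outset with this larger bound on the digit degree, we may assume that the inputs reaching the node are those with $z=0$ and $Wx=0$.

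Define, on the whole cube $\{0,1\}^{E_1}$,
$$P_1(x)=\sum_{\nu=1}^NP\bigl(x,z_\nu(Wx)\bigr).$$
By (c), and since $N$ is odd, $P_1(x)=P(x,0)$ whenever $Wx=0$. So it suffices to compute $P_1$. On each fibre of $W$ it is a sum of $N$ restrictions of $P$, and Lemma 2.1 gives $c(P_1)=O(r)$.

By (a), a term of (2) with $I\subseteq E_1$ and $|I|=m$ contributes $\varphi_I(Lx+LWx)x^I=\varphi_I(0)x^I$ to $P_1$. Every other term contributes a monomial in $x$ of degree less than $m$, multiplied by a function of $Wx$ of bounded digit degree; here we use $Lx=-LWx$. Therefore
$$P_1(x)=p(x)+\sum_{|I|<m}\psi_I(Wx)\,x^I,\tag{5}$$
where $p$ is homogeneous of degree $m$ and the $\psi_I$ have digit degree at most $\kappa'=O(1)$.

If $m=1$, one more query evaluates $p$, and we are done. Let $m\ge2$, and let $T$ be the polarization of $p$.

*Step 2: bounding the ranks of $T$.* Apply Lemma 5.3 to $W$ and $\kappa'$, $m$ times in succession, each time on the coordinates not yet removed. We obtain disjoint sets $J_1,\dots,J_m$, linear maps $W_j$ and maps $z_{j,\nu}$. Put $E_2=E_1\setminus\bigcup J_j$, and let $\beta_j$ be the reduction of $W_j$ modulo 2.

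Take pairwise disjoint $X_1,\dots,X_m\subseteq E_2$. For $v_j\in\{0,1\}^{X_j}$, let $Z_j$ be the list consisting of $0$ and of the points $v_j+z_{j,\nu}(W_jv_j)$. It is supported in $X_j\cup J_j$ and has even length. By (b), its sum modulo 2 is $v_j+\beta_jv_j$. By (a),
$$\sum_{\xi\in Z_j}\psi_I(y+W\xi)=0\quad\text{for all }y\text{ and }I.\tag{6}$$
Define
$$G(v_1,\dots,v_m)=\sum_{\xi_1\in Z_1,\dots,\xi_m\in Z_m}P_1(\xi_1+\dots+\xi_m).$$
When all $W_jv_j$ are fixed, $G$ is a sum of boundedly many restrictions of $P_1$. So $c(G)=O(r)$ by Lemma 2.1.

A set $I$ with $|I|<m$ misses some $X_j\cup J_j$, so by (6) its term in (5) contributes nothing to $G$. Since the lists have even length, a monomial of $p$ contributes only if it has exactly one variable in each $X_j\cup J_j$. Hence
$$G(v_1,\dots,v_m)=T(v_1+\beta_1v_1,\dots,v_m+\beta_mv_m).$$
The right side is an $m$-linear form on $\mathbb F_2^{E_2}$ which does not depend on the sets $X_j$. By Lemma 2.1 (ii) and (iv), it satisfies the hypothesis of Lemma 5.1 with rank bound $O(r)$.

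Intersect the subspace supplied by that lemma with the kernels of all $\beta_j$. We obtain a subspace $U\subseteq\mathbb F_2^{E_2}$ of codimension $O(r)$ on whose disjoint tuples $T$ vanishes.

*Step 3: lowering the degree.* By Lemma 5.2, there is $E_3\subseteq E_2$ with $|E_1\setminus E_3|=O(r)$ such that $p$ has type $(m-1,O(r),m)$ on $\{0,1\}^{E_3}$. Query the variables in $E_1\setminus E_3$. Giving them values other than zero changes the restriction of $p$ only by a polynomial of degree less than $m$.

So by (5), every resulting restriction of $P_1$ has type $(m-1,O(r),O(1))$. Its value of $c$ is $O(r)$, and the induction hypothesis completes the tree. □

**Proof of Lemma 3.1.**
Summing a geometric series gives
$$(-1)^{\lfloor n/M\rfloor}=\sum_{\substack{-M<j\le M\\ j\text{ odd}}}c_je^{\mathrm i\pi jn/M},\qquad|c_j|=\frac1{M|\sin(\pi j/2M)|}\le\frac1{|j|}.\tag{7}$$
Thus $\sum|c_j|\le2+\ln M$.

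Every perceptron has a representation with integer weights $|v_i|\le(d+1)!$ (Muroga, 1971). With $M=(d+2)!$, we can choose an integer bias so that $-M\le v\cdot x+b<M$ on the cube. The perceptron then equals the left side of (7) at $n=v\cdot x+b$. This proves the lower bound.

For the upper bound, taking real parts reduces the problem to functions $\cos(\theta\cdot x+\gamma)$ with $\theta\in[-\pi,\pi]^d$. If $t_0<\dots<t_n$ are the values of $\theta\cdot x$, then any function $h$ satisfies
$$h(\theta\cdot x)=\frac{h(t_0)+h(t_n)}2+\sum_{j=1}^n\frac{h(t_j)-h(t_{j-1})}2\operatorname{sgn}(\theta\cdot x-t_j).\tag{8}$$
For the cosine, the absolute values of the coefficients sum to at most $1+\pi d/2\le3d$. □

**Proof of Theorem 3.2.**
We use the sampling argument of Bruck and Smolensky (1992). Suppose $fF\ge1$ and $F/K$ is a convex combination of functions with values in $[-1,1]$. By Hoeffding's inequality and a union bound, some sum of $\lceil2dK^2\rceil$ of these functions has strictly the sign of $f$ everywhere. Taking $F=f$ and using perceptrons bounds (b) in terms of (a).

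If $f=\operatorname{sgn}\sum_{j=1}^ng_j$, then $F=1+2\sum g_j$ satisfies $fF\ge1$ and $\|F\|_*\le(2n+1)\lambda_d$. Now sample functions $\cos(\theta\cdot x+\gamma)$, whose communication matrices have rank at most two. This bounds (d) in terms of (b).

Theorem 2.2 bounds (f) in terms of (d), and $S_q(f)\le q^{D_q(f)}$ bounds (e) in terms of (f).

The indicator of one answer to a query is an average of $q$ functions $\chi_{2\pi v/q}$, $v\in\{0,\dots,q-1\}^d$, with coefficients of modulus one. The indicator of a leaf at depth $h$ is therefore such an average of $q^h$ functions. Hence $\|f\|_*\le S_q(f)$, and Lemma 3.1 bounds (a) in terms of (e).

The same expansion has at most $q^{2D_q(f)}$ terms for a tree of least depth. By (8), the real part of each term needs at most $qd$ perceptrons with weight vector $v$. This bounds (c) in terms of (f). Finally, each communication matrix of such a perceptron has at most $qd$ distinct rows, which bounds (d) in terms of (c). □

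Below, $\mathbb E$ denotes the average over the cube.

**Proof of Proposition 3.3.**
By Lucas' theorem, $f=(-1)^P$ with $P$ the elementary symmetric polynomial of degree $M$. The bound on the variation follows from (8).

Let $v$ be an integer vector. By (7), $f\chi_{2\pi v/M}$ is a combination of functions $\chi_\theta$ in which every $\theta_i$ is an odd multiple of $\pi/M$. Since $|\mathbb E\chi_\theta|=\prod_i|\cos(\theta_i/2)|$,
$$|\mathbb Ef\chi_{2\pi v/M}|\le(2+\ln M)\cos(\pi/2M)^d.$$
In $\mathbb Ef^2=1$, expand one factor over the leaves of a tree, as in the preceding proof. The claim follows. □

**Proof of Theorem 3.4.**
*Lower bound.* Let $M=A[X,Y]$ have rank $\rho$, where $X,Y$ partition the variables. Then $f\chi_\theta=g(x)g'(y)(-1)^{x^TMy}$ with $|g|=|g'|=1$. By the Cauchy–Schwarz inequality,
$$|\mathbb Ef\chi_\theta|^2\le\Pr_{y,y'}[My=My']=2^{-\rho}.$$
Hence $\|f\|_*\ge2^{\rho/2}$, and Lemma 3.1 applies.

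*Upper bound.* Let $B=A+\Delta$ have rank $\mu$. Regard it as an integer $0/1$ matrix, and put $h(x)=\mathrm i^{x^TBx}$. Then $f=\pm h\chi_\theta$ for some $\theta$, and $h(x\oplus y)=h(x)h(y)(-1)^{x^TBy}$. Consequently
$$\bigl|\mathbb E_xh(x)(-1)^{\xi\cdot x}\bigr|^2=2^{-d}\sum_{y\in\ker B}h(y)(-1)^{\xi\cdot y}.$$
Since $h$ is a character on $\ker B$, this is $0$ or $2^{-\mu}$. By Parseval's identity, $h$ has $2^\mu$ nonzero Fourier coefficients, so $\|f\|_*\le2^{\mu/2}$.

*The inequality $\mu\le2\rho$.* Consider the planes $\operatorname{span}(e_i,Ae_i)$ for which $Ae_i\ne0$. The planes indexed by a set $Y$ are independent exactly when $A[Y^c,Y]$ has rank $|Y|$. So $\rho$ is the largest number of independent planes.

By the matroid matching theorem of Lovász (1980), this number equals $\dim U+\sum_j\lfloor n_j/2\rfloor$ for some subspace $U$ and some partition of the planes into classes. Here $n_j$ is the dimension modulo $U$ of the span of the $j$-th class.

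Choose $Z$ so that the vectors $e_i$, $i\in Z$, form a basis modulo $U$. Let $\phi$ be the linear functional which vanishes on $U$ and equals 1 on these vectors. Put $\Delta_{ii}=\phi(Ae_i)$. The columns of $A+\Delta$ indexed by $Z$ lie in $\ker\phi$, and each of them is zero or lies in its own plane. Those belonging to class $j$, if there are any, span at most $n_j-1\le2\lfloor n_j/2\rfloor$ dimensions modulo $U$. There are $\dim U$ other columns. Hence
$$\mu\le2\dim U+2\sum_j\lfloor n_j/2\rfloor=2\rho.$$

*Examples.* For the inner product, $\rho=d/2$, and adding the identity matrix to $A$ gives rank $d/2$.

For $\sum_jx_j(y_j+z_j)$ we have $\rho=d/3$. The average $\mathbb Ef\chi_\theta$ is a product over the triples. If $2a$ and $2b$ are the frequencies of $y_j$ and $z_j$, the $j$-th factor has modulus at most $\frac12(|\cos a\cos b|+|\sin a\sin b|)\le\frac12$. Hence $\|f\|_*\ge2^{d/3}$. □

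## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, **39**, 930–945.

Bruck, J., & Smolensky, R. (1992). Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM Journal on Computing*, **21**, 33–42.

Dvir, Z., Kopparty, S., Saraf, S., & Sudan, M. (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM Journal on Computing*, **42**, 2305–2328.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, **37**, 10–16.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, **65**, 612–625.

Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., & Turán, G. (1987). Threshold circuits of bounded depth. In *Proceedings of the 28th FOCS* (pp. 99–110).

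Karam, T. (2022). High-rank subtensors of high-rank tensors. arXiv:2207.08030.

Kůrková, V. (2018). Constructive lower bounds on model complexity of shallow perceptron networks. *Neural Computing and Applications*, **29**, 305–315.

Kůrková, V., Savický, P., & Hlaváčková, K. (1998). Representations and rates of approximation of real-valued Boolean functions by neural networks. *Neural Networks*, **11**, 651–659.

Lovász, L. (1980). Selecting independent lines from a family of lines in a space. *Acta Scientiarum Mathematicarum*, **42**, 121–131.

Moshkovitz, G., & Zhu, D. G. (preprint). Schur complements for tensors and multilinear commutative rank.

Muroga, S. (1971). *Threshold Logic and Its Applications*. New York: Wiley.

Nisan, N. (1993). The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, Vol. 1 (pp. 301–315).

Olson, J. E. (1969). A combinatorial problem on finite Abelian groups, I. *Journal of Number Theory*, **1**, 8–10.

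Riera, C., & Parker, M. G. (2006). Generalized bent criteria for Boolean functions (I). *IEEE Transactions on Information Theory*, **52**, 4142–4159.

Tsang, H. Y., Wong, C. H., Xie, N., & Zhang, S. (2013). Fourier sparsity, spectral norm, and the log-rank conjecture. In *Proceedings of the 54th FOCS* (pp. 658–667).

Zhang, S. (2026). Parity decision trees of depth $O(4^d\log\|\widehat f\|_1)$ for Boolean functions $f$ of $\mathbb F_2$-degree $d$. arXiv:2611.03452.
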